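# On goodness-of-fit tests for infinitely divisible moving average random fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** An infinitely divisible moving average random field with a known, compactly supported kernel is observed at $n$ points of a fixed lattice in $\mathbb R^d$. We test a hypothesis on the Lévy density of its integrator against Sobolev alternatives and determine the minimax error probability up to $o(1)$. It is given by the formula for a Gaussian white noise model with the same Fisher information, and it is attained by a test built from scores of small blocks. The result holds in every dimension, for almost every intensity. It covers gamma type integrators of small activity, and compound Poisson integrators observed with exponentially small errors.

## 1 Introduction

Let $\Lambda$ be a stationary, independently scattered, infinitely divisible random measure on $\mathbb R^d$ with Lévy density $v$, and let $f$ be a known function with compact support. We observe the moving average
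$$X(t)=\int_{\mathbb R^d}f(t-s)\,\Lambda(ds)\tag{1.1}$$
on a growing part of a lattice with fixed mesh.

Estimators of $v$ from such data were given by Belomestny, Panov and Woerner [2] for $d=1$, and in [7, 10] for all $d$. Roth [15], motivated by the Donsker theorem of Nickl and Reiß [13], proved a central limit theorem for linear functionals of the estimator in [7]. His practical motivation was to decide whether a proposed $v$ fits the data. These papers use only the law of $X(0)$, and they do not say how well this question can be decided. Information bounds are available for Lévy processes [16], where the observations are independent.

For Gaussian white noise, the minimax error of goodness-of-fit tests is known exactly from the work of Ermakov [6] and of Ingster and Suslina [8]. See [9] for inverse problems and [4] for density deconvolution. We know of no optimality result for tests in the model (1.1).

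In this paper we prove that the smallest type II error of a level $\alpha$ test, against smooth alternatives at $L^2$-distance at least $\rho$, equals
$$\Phi\big(z_\alpha-u(\mathbf I_n,\rho)\big)+o(1).$$
Here $\mathbf I_n$ is the Fisher information of the whole sample, and $u$ is the value of a convex extremal problem. This determines the separation radius together with its constant.

The difficulty is that the likelihood does not factorize. One may cut the window into blocks and discard the observations between them. One may also reveal the contribution of $\Lambda$ on each block separately. Both operations produce independent data, but the first loses information and the second adds some. The difference need not be a boundary effect, because conditioning a finitely dependent field can create long-range order [14].

We show that, for most intensities, the two information matrices are nevertheless close in normalized trace, and that this suffices for testing. The argument differentiates an entropy with respect to the intensity. This device comes from information theory; see [1] for Poisson channels and [12] for its use in proving decorrelation. Entropy is also used in [14].

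Our result has three limitations. It excludes a null set of intensities. The activity of the small jumps must be low, so only part of the range allowed in [15] is covered. For finite activity, $d\ge2$ and large intensity, we need observation errors, which may be as small as $\exp(-n^\gamma)$.

Section 2 collects notation and basic facts. Section 3 contains the assumptions and the main result, Theorem 3.3, which is proved in Section 4. Auxiliary proofs and two external results are in the Appendix.

## 2 Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the norms of $L^2(\mathbb R)$ and of Euclidean space, and $\|\cdot\|_p$ for the $L^p$-norm of a random variable. Matrices carry the norms $\|\cdot\|_{\rm op}$, $\|\cdot\|_{\rm HS}$ and the order $\preceq$ of quadratic forms. Further, $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$, $\Phi$ is the standard normal distribution function, and $z_\alpha=\Phi^{-1}(1-\alpha)$. Constants $c,C>0$ do not depend on the sample size or on the parameters $\lambda,\theta$ introduced below.

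Fix $D=[x_1,x_2]\subset(0,\infty)$ and $r>1/2$. Let $(e_k)_{k\ge1}$ be the orthonormal sine basis of $L^2(D)$, extended by zero. We identify $\theta=\sum\theta_ke_k$ with its coefficients, write $P_k$ for the projection on the first $k$ of them, and put $\|\theta\|_{(r)}^2=\sum k^{2r}\theta_k^2$. By the Cauchy–Schwarz inequality,
$$\sup_x\theta(x)^2\le C\big(k\|\theta\|^2+k^{1-2r}\|\theta\|_{(r)}^2\big),\qquad k\ge1.\tag{2.1}$$

### 2.2 Moving averages

As in [15], $\Lambda$ has no Gaussian part, finite variation and a known drift, which we subtract. Thus
$$X(t)=\int xf(t-s)\,\eta(ds,dx),$$
where $\eta$ is a Poisson process with intensity $ds\,v(x)dx$. We refer to [11] for Poisson processes. After rescaling, the lattice is $\mathbb Z^d$.

A finite set $V\subset\mathbb Z^d$ also stands for the union of the cells $k+[0,1)^d$, $k\in V$. Choose $m\in\mathbb N$ such that points in cell $k$ affect $X(j)$ only if $\|j-k\|_\infty\le m$. We write $V^+$ for the set of sites within distance $m$ of $V$.

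### 2.3 Scores and Fisher information

Let $v_0$ be a Lévy density that is bounded and bounded away from zero on $D$, and let $\lambda\in[1,2]$. For $\theta\in L^2(D)$ with $|\theta|\le v_0/2$, let $\mathbb P_\theta$ refer to $v=\lambda v_0+\theta$. Unlabelled expectations refer to $\mathbb P_0$. Put
$$N_V(\theta)=\sum_{(s,x)\in\eta,\ s\in V}\frac{\theta(x)}{\lambda v_0(x)}-|V|\int\theta,\qquad 
\mathcal E_V(\theta)=e^{-|V|\int\theta}\prod_{(s,x)\in\eta,\ s\in V}\Big(1+\frac{\theta(x)}{\lambda v_0(x)}\Big).$$
Then $\mathcal E_V(\theta)$ is the likelihood ratio of $\eta$ restricted to $V$. With $y=|V|\int\theta^2/(\lambda v_0)\le C|V|\,\|\theta\|^2$, we have
$$\|N_V(\theta)\|_2^2=y,\qquad \|\mathcal E_V(\theta)-1-N_V(\theta)\|_2^2=e^y-1-y.\tag{2.2}$$

Let $O$ be a function of this restriction and of independent noise, with law $\mathbb P^O_\theta$. Its likelihood ratio is $\mathbb E[\mathcal E_V(\theta)\mid O]$, and
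$$H^2(\mathbb P_\theta^O,\mathbb P_{\theta'}^O)\le C|V|\,\|\theta-\theta'\|^2.\tag{2.3}$$
For a given dimension $K$, its score and its Fisher information are
$$S(O)=\big(\mathbb E[N_V(e_k)\mid O]\big)_{k\le K},\qquad \mathbf I(O)=\operatorname{Cov}S(O).$$
Information is additive over independent observations and decreases under randomized maps.

## 3 Testing the Lévy density

### 3.1 The setting

Let $W=\{1,\dots,N\}^d$ and $n=N^d$. We observe
$$Y_j=X(j)+\sigma\varepsilon_j,\qquad j\in W,$$
with independent standard normal $\varepsilon_j$. The known level $\sigma=\sigma_n$ lies in $[0,n^{-13}]$, and $\sigma=0$ means exact observations. For known $\lambda$ we test $v=\lambda v_0$ against $v=\lambda v_0+\theta$ with
$$\theta\in\Theta=\{\theta:\ \|\theta\|_{(r)}\le R,\ |\theta|\le v_0/2\},\qquad\|\theta\|\ge\rho .$$
For $\alpha\in(0,1)$, the minimax type II error is
$$\beta_n(\rho)=\inf_{\varphi:\ \mathbb E_0\varphi\le\alpha}\ \sup_{\theta\in\Theta,\ \|\theta\|\ge\rho}\mathbb E_\theta(1-\varphi),$$
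where $\varphi$ runs through all tests based on $Y_W$ and $\sup\emptyset=0$.

**Assumption 3.1.**

1. The kernel $f$ is measurable and bounded, with compact support.
2. There are a finite set $J\ni0$, an open cone $\mathcal C\subset\{z\in\mathbb R^J:z_0\ne0\}$ and a locally Lipschitz function $\chi$ on $\mathcal C$, with $\chi(tz)=t\chi(z)$ for $t>0$, such that the following holds. For $F(s)=(f(j-s))_{j\in J}$, the set $\{s:F(s)\in\mathcal C\}$ has positive measure, and $\chi(F(s))=1$ on it.
3. We have $\inf_Dv_0>0$ and $v_0(x)\le a|x|^{-1}\mathbf 1_{\{|x|\le1\}}+C(1+|x|)^{-4}$ for some $a\ge0$.

### 3.2 Discussion and examples

Condition 2 says that the size of an isolated jump can be read off from the lattice values, at least for some positions of the jump. It takes the place of the Mellin condition $(\mathbf U_\beta)$ of [15], and it is used only in Lemma 4.1.

**Example 3.2.**

(a) Let $f=\mathbf 1_A$ for any bounded Borel set $A$ of positive measure. Take $J=\{0\}$, $\mathcal C=(0,\infty)$ and $\chi(z)=z$.

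(b) Let $f(t)=e^{-\|t\|^2}\mathbf 1_A(t)$, and let $J$ consist of $0$ and the unit vectors. Suppose that $\{s:J-s\subset A\}$ has positive measure. On $\mathcal C=(0,\infty)^J$, the ratios of the coordinates of $z=xF(s)$ determine $s=s(z)$ smoothly. Take $\chi(z)=z_0e^{\|s(z)\|^2}$.

(c) Let $f\not\equiv0$ be constant on lattice cells. For large $J$, a translate of the kernel lying well inside $J$ is not proportional to any other translate. Take such a translate $z^*$ with $z^*_0\ne0$, a narrow cone around it, and $\chi(z)=z_0/z_0^*$.

### 3.3 An extremal problem and a test statistic

From now on $K=\lceil n^{1/r}\rceil$ and $\mathbf I_n=\mathbf I(Y_W)$. Let $\mathcal S(\rho)$ be the convex set of positive semidefinite $K\times K$ matrices $\Sigma$ with
$$\operatorname{tr}\Sigma\ge\rho^2,\qquad\sum_kk^{2r}\Sigma_{kk}\le R^2.$$
For $A\succeq0$ define
$$u(A,\rho)=2^{-1/2}\inf_{\Sigma\in\mathcal S(\rho)}\|A^{1/2}\Sigma A^{1/2}\|_{\rm HS}.\tag{3.1}$$
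This is increasing in $A$ and $\rho$, and convex in $\rho^2$. For diagonal $A$ it is the extremal problem of [8, 9].

Let $\gamma>0$ be small, and let $L$ be the power of two in $[n^{100\gamma},2n^{100\gamma})$. Put
$$Q=\{1,\dots,L\}^d,\qquad U=Q^+,\qquad V=U^+ .$$
The window contains $M=\lfloor N/(L+4m)\rfloor^d$ translates $U_i$ of $U$ for which the sets $U_i^+$ are disjoint. Their scores $S_i=S(Y_{U_i})$ are i.i.d. Let $A=M\,\mathbf I(Y_U)$, let $\Sigma$ solve (3.1), and put
$$T=\sum_{i\ne j}\langle S_i,\Sigma S_j\rangle .\tag{3.2}$$

### 3.4 Sharp asymptotics

**Theorem 3.3.** There are $\gamma>0$, depending on $d,r$, and $a_0,c_0>0$, depending on $d,r,f$, with the following property. If Assumption 3.1 holds with $a\le a_0$, then
$$\sup_{\rho>0}\big|\beta_n(\rho)-\Phi\big(z_\alpha-u(\mathbf I_n,\rho)\big)\big|\to0\tag{3.3}$$
in each of these cases.

- **(A)** $\sigma=0$ and $\liminf_{x\downarrow0}xv_0(x)>0$: for Lebesgue almost every $\lambda\in[1,2]$.
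- **(B)** $\sigma=0$, $\int v_0<\infty$, and either $d=1$ or $\int v_0\le c_0$: for every $\lambda\in[1,2]$.
- **(C)** $\sigma\ge\exp(-n^\gamma)$: uniformly in $\lambda\in[1,2]\setminus E_n$, where $E_n$ has measure $O(n^{-\gamma})$.

If $u(\mathbf I_n,\rho)\to u\in(0,\infty)$, the bound is attained by rejecting when $T>2uz_\alpha$ or when a preliminary test against distant alternatives rejects. In case (A), $T$ is computed after adding negligible artificial noise.

**Corollary 3.4.** In the situation of Theorem 3.3, let $\rho_n$ be such that $\beta_n(\rho_n)$ has a limit in $(0,1-\alpha)$.

(a) If $a=0$, then $\rho_n\asymp n^{-2r/(4r+1)}$.

(b) Let $\lambda v_0(x)=bx^{-1}e^{-x}\mathbf 1_{\{x>0\}}$ and $\sigma=0$, and let $f$ be as in Example 3.2(c). Then $u(\mathbf I_n,\rho_n)=u(n\mathbf I(\xi),\rho_n)+o(1)$, where $\xi=\Lambda([0,1)^d)$, and $\rho_n\asymp n^{-2r/(4r+4b+1)}$.

In (a) there is no loss from Mellin deconvolution. In (b), even the sharp constant does not depend on the kernel, although the characteristic function of $X(0)$ decays like $|t|^{-b|\operatorname{supp}f|}$.

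## 4 Proof of Theorem 3.3

Finitely many quantities below are bounded by $n^{-c+C\gamma}$, where $c,C$ depend only on $d$ and $r$. We choose $\gamma$ so small that all of them tend to zero. Throughout, $n$ is large, and in case (C) $\lambda$ may depend on $n$. Put
$$k_n=n^{2/(4r+1)},\qquad \rho_*=k_n^{-r},\qquad K_1=\lceil n^{8\gamma}k_n\rceil .$$
Then $n\rho_*^2=k_n^{1/2}$, $L^2\le N$ and $L^{2d}\le K_1\le K$.

The next two lemmas are proved in the Appendix.

**Lemma 4.1.** If $a_0$ is small enough, then
$$H(\mathbb P_\theta^{Y_J},\mathbb P_0^{Y_J})\ge n^{-\gamma/3}\|\theta\|\quad\text{for all }\theta\in\Theta\text{ with }\|\theta\|\ge n^{-2}.$$
If $a=0$, the factor $n^{-\gamma/3}$ may be replaced by a constant.

**Lemma 4.2.** Let $\liminf_{x\downarrow0}xv_0(x)>0$ and $|W'|\le n$. Let $\zeta\in\mathbb R^{W'}$ be independent of $\eta$, with $\mathbb E\|\zeta\|$ decaying faster than every power of $n$. Then the total variation distance between the laws of $X_{W'}$ and $X_{W'}+\zeta$ decays faster than every power, uniformly in $\lambda$ and $\theta$. Moreover, $\|\mathbf I(X_{W'})-\mathbf I(X_{W'}+\zeta)\|_{\rm op}=O(1/n)$.

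In case (A) we replace $\sigma=0$ by $\sigma=\exp(-L^{1/4})$. By Lemma 4.2 and (4.1) below, this changes $\beta_n$ by $o(1)$ and $u(\mathbf I_n,\cdot)$ by a factor $1+o(1)$.

### 4.1 Two experiments with independent data

Let $X^Q$ be the field generated by the points of $\eta$ in $Q$. It vanishes outside $U$ and agrees with $X$ on $Q^\circ=\{m+1,\dots,L-m\}^d$. Define
$$Z=\big(X^Q(j)+\sigma_j\varepsilon'_j\big)_{j\in U},$$
with independent standard normal $\varepsilon_j'$, where $\sigma_j^2=\sigma^2$ on $Q^\circ$ and $\sigma_j^2=2^{-d}\sigma^2$ on $U\setminus Q^\circ$.

Every site belongs to at most $2^d$ of the sets $U+Li$, $i\in\mathbb Z^d$, and a site of $Q^\circ$ belongs to only one. Hence $Y_W$ can be generated by adding $M'\le(N/L+3)^d$ shifted independent copies of $Z$ and further Gaussian noise. Both $M$ and $M'$ equal $nL^{-d}(1+O(1/L))$. With $A'=M'\mathbf I(Z)$, we obtain
$$n^{1-\gamma}\,\mathrm{Id}\preceq A\preceq\mathbf I_n\preceq A'\preceq Cn\,\mathrm{Id}.\tag{4.1}$$

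Only the first inequality needs proof. Every $\theta\in\mathbb R^K$ with $\|\theta\|=n^{-2}$ lies in $\Theta$. By (2.2), the Hellinger distance in Lemma 4.1 is at most $\langle\theta,\mathbf I(Y_J)\theta\rangle^{1/2}+C\|\theta\|^2$. Thus $\mathbf I(Y_J)\succeq cn^{-2\gamma/3}\mathrm{Id}$. Finally, $Y_U$ contains $cL^d$ independent copies of $Y_J$.

### 4.2 The influence of the boundary

In this subsection we work under $\mathbb P_0$. We may write $Y_U=Z+\Xi_\lambda$, where $\Xi_\lambda$ is supported on $U\setminus Q^\circ$ and is independent of $Z$ and of the points in $Q$. It consists of the contribution of the other points and of the remaining noise.

In case (B) put $\tilde Y=Y_U$. In cases (A) and (C) put $\tilde Y=Z+\Xi$, where $\Xi$ has the law of $\Xi_2$. By infinite divisibility, $\tilde Y$ arises from $Y_U$ by adding an independent vector. The law of $\Xi$ does not depend on $\lambda$.

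Consider the random measures on $D$
$$\pi(\cdot)=\mathbb E[\eta(Q\times\cdot)\mid Z],\qquad\tilde\pi(\cdot)=\mathbb E[\eta(Q\times\cdot)\mid\tilde Y].$$
Jensen's inequality bounds their exponential moments by those of a Poisson variable. So their total masses exceed $CL^d$ with probability at most $e^{-L^d}$.

**Lemma 4.3.** We have
$$\mathbb E\|\pi-\tilde\pi\|_{\rm TV}^2\le CL^{2d-1/2}\tag{4.2}$$
for all $\lambda$ in case (B). In cases (A) and (C), the bound holds for $\lambda$ outside a set of measure at most $CL^{-1/4}$, which depends on $n$ only through $L$ and $\sigma$.

*Proof.* Case (B) is treated in the Appendix. In the other cases, $\log(1/\sigma)\le L^{1/4}$.

Let $p_\lambda$ and $\tilde p_\lambda$ be the densities of $Z$ and $\tilde Y$. Let $\Pi$ be the image of $\mathbf 1_Q(s)\,ds\,v_0(x)dx$ under the map $y(s,x)=(xf(j-s))_{j\in U}$. Then $\int(\|y\|+\|y\|^2)\Pi(dy)<\infty$ and
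$$\partial_\lambda p_\lambda(z)=\int\big(p_\lambda(z-y)-p_\lambda(z)\big)\Pi(dy).$$
The same equation holds for $\tilde p_\lambda$.

Both densities are Gaussian convolutions with finite second moments. For fixed $n$, uniformly in $\lambda$, they therefore satisfy
$$|\log p_\lambda(z)|\le C_n(1+\|z\|^2),\qquad\int(1+\|z\|^2)\,|p_\lambda(z-y)-p_\lambda(z)|\,dz\le C_n(\|y\|+\|y\|^2).$$
These bounds justify the use of Fubini's theorem for the entropy $h(p)=-\int p\log p$, and we get
$$h(p_2)-h(p_1)=\int_1^2\!\!\int\mathbb E[q_y\log q_y]\,\Pi(dy)\,d\lambda,\qquad q_y=\frac{p_\lambda(Z-y)}{p_\lambda(Z)}.\tag{4.3}$$
The analogous formula holds for $\tilde p$, with $\tilde q_y=\tilde p_\lambda(\tilde Y-y)/\tilde p_\lambda(\tilde Y)=\mathbb E[q_y\mid\tilde Y]$. Moreover,
$$\mathbb E[q_y\log q_y]-\mathbb E[\tilde q_y\log\tilde q_y]=\mathbb E\Big[q_y\log\frac{q_y}{\tilde q_y}-q_y+\tilde q_y\Big]\ge\mathbb E\big(\sqrt{q_y}-\sqrt{\tilde q_y}\big)^2 .$$
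Let $\mathcal H(\lambda)$ be the integral of the right-hand side with respect to $\Pi$.

The difference $h(\tilde p_\lambda)-h(p_\lambda)$ is the mutual information between $\Xi$ and $Z+\Xi$. It is nonnegative, and it can only increase if $Z$ is replaced by its Gaussian part. Subtracting the two versions of (4.3) and using the Gaussian maximum entropy bound gives
$$\int_1^2\mathcal H(\lambda)\,d\lambda\le h(\tilde p_1)-h(p_1)\le\frac12\sum_{j\in U\setminus Q^\circ}\log\Big(1+\frac{\operatorname{Var}\Xi_j}{\sigma_j^2}\Big)\le CL^{d-3/4}.$$
So $\mathcal H(\lambda)\le L^{d-1/2}$ outside a set of measure at most $CL^{-1/4}$.

By the Mecke formula, $\pi(dx)=\lambda v_0(x)\big(\int_Qq_{y(s,x)}\,ds\big)dx$, and likewise for $\tilde\pi$. The Cauchy–Schwarz inequality yields
$$\|\pi-\tilde\pi\|_{\rm TV}^2\le C\big(\pi(D)+\tilde\pi(D)\big)\int\big(\sqrt{q_y}-\sqrt{\tilde q_y}\big)^2\,\Pi(dy).$$
Together with the tail bound for the total masses, this proves (4.2). ∎

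In case (A), $L$ runs through powers of two and determines $\sigma$. By the Borel–Cantelli lemma, almost every $\lambda$ satisfies (4.2) for all large $n$. In case (C), the lemma defines $E_n$. From now on we assume (4.2).

**Proposition 4.4.** $\operatorname{tr}\big(P_{K_1}(A'-A)\big)\le CnK_1L^{-1/4}$.

*Proof.* Put $w=(\pi-\tilde\pi)/(\lambda v_0)$. Then $\int e_k\,dw=\mathbb E[N_Q(e_k)\mid Z]-\mathbb E[N_Q(e_k)\mid\tilde Y]$. The second term is the conditional expectation of the first, so
$$\mathbf I(Z)_{kk}=\mathbb E\Big(\int e_k\,dw\Big)^2+\big\|\mathbb E[N_Q(e_k)\mid\tilde Y]\big\|_2^2 .$$
Since $\tilde Y$ is a randomization of $Y_U$ and $\|N_V(e_k)-N_Q(e_k)\|_2^2\le CL^{d-1}$, the last term is at most $\mathbf I(Y_U)_{kk}+CL^{d-1/2}$.

Divide $D$ into $K_1$ intervals $I$ of equal length. Regard $w$ as a measure on a circle of length $2|D|$. The sum $\sum_{k\le K_1}(\int e_k\,dw)^2$ is at most a constant times the quadratic form of $w$ with the Fejér kernel of order $2K_1$. At distance $t$, this kernel is at most $CK_1/(1+K_1^2t^2)$. Hence
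$$\sum_{k\le K_1}\Big(\int e_k\,dw\Big)^2\le CK_1\,\|w\|_{\rm TV}\,\max_I|w|(I).\tag{4.4}$$

Let $\mathcal M=\max_I\eta(Q\times I)$. The counts are Poisson with means at most $CL^d/K_1\le CK_1^{-1/2}$. Thus $\mathbb P(\mathcal M\ge j)\le C^j/j!$ for $j\ge2$, and $\|\mathcal M\|_2\le C$. Also,
$$\max_I|w|(I)\le C\big(\mathbb E[\mathcal M\mid Z]+\mathbb E[\mathcal M\mid\tilde Y]\big).$$
By (4.2) and the Cauchy–Schwarz inequality, the expectation of (4.4) is at most $CK_1L^{d-1/4}$. Multiply by $M$ and use $M'-M\le CM/L$. ∎

### 4.3 The extremal problem

Until Section 4.6, suppose that $u(A,\rho)\to u\in(0,\infty)$, where $\rho=\rho_n$. The minimizer $\Sigma$ has trace $\rho^2$. Put $B=A^{1/2}\Sigma A^{1/2}$, so that $\|B\|_{\rm HS}^2\to2u^2$.

Let $k_0=\lfloor(R^2/8\rho^2)^{1/2r}\rfloor$ and $\Sigma_0=4\rho^2P_{k_0}/k_0$. This matrix has trace $4\rho^2$ and uses at most half of the Sobolev constraint. Conversely, every element of $\mathcal S(\rho)$ has trace at least $\rho^2/2$ on the first $\lceil(2R^2/\rho^2)^{1/2r}\rceil$ coordinates. So (4.1) gives
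$$cn^{1-\gamma}\rho^{2+1/2r}\le u(A,\rho)\le Cn\rho^{2+1/2r},\tag{4.5}$$
where the upper bound holds whenever $1\le k_0\le K$. By monotonicity in $\rho$, it follows that
$$c\rho_*\le\rho\le Cn^{\gamma/2}\rho_*,\qquad cn^{-\gamma}k_n\le k_0\le Ck_n,\qquad\|\Sigma\|_{\rm HS}+\|\Sigma_0\|_{\rm HS}\le Cn^{\gamma-1}.\tag{4.6}$$
Put $\epsilon=n^{-2\gamma}$ and $t=n^{6\gamma-1}k_n^{-1/2}$. Note that $nt\to0$.

**Lemma 4.5.** There is a matrix $\Sigma'\succeq0$, supported on the first $K_1$ coordinates, such that
$$\|\Sigma'\|_{\rm op}\le t,\qquad(1+2\epsilon)\rho^2\le\operatorname{tr}\Sigma'\le2\rho^2,\qquad\sum k^{2r}\Sigma'_{kk}\le(1-\epsilon/2)R^2,$$
and $\|\Sigma'^{1/2}A'\Sigma'^{1/2}\|_{\rm HS}^2\to2u^2$. Moreover, $\|B\|_{\rm op}\to0$.

*Proof.* Obtain $\Sigma_1$ from $\Sigma$ by deleting the eigenvalues above $t$. This does not increase the objective or any diagonal entry. The trace decreases by at most $\|\Sigma\|_{\rm HS}^2/t\le C\epsilon^2\rho^2$.

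Let $P=P_{K_1}$ and $\Sigma_2=P\Sigma_1P$. This loses a further trace of at most $R^2K_1^{-2r}\le R^2n^{-8\gamma}\rho_*^2$. The Hilbert–Schmidt norm of $A^{1/2}\Sigma_2A^{1/2}$ is the squared Schatten 4-norm of $A^{1/2}P\Sigma_1^{1/2}$. The fourth power of the Schatten 4-norm of $A^{1/2}(\mathrm{Id}-P)\Sigma_1^{1/2}$ is at most
$$Cn^2t\operatorname{tr}\big((\mathrm{Id}-P)\Sigma_1\big)\le Cn^2t\,n^{-8\gamma}\rho_*^2=Cn^{-2\gamma}.$$
Hence the objective increases by at most $o(1)$.

Put $\Sigma'=(1-\epsilon)\Sigma_2+\epsilon\Sigma_0$. By (4.6), it satisfies the three stated constraints. The matrix $B'=A^{1/2}\Sigma'A^{1/2}$ satisfies $\|B\|_{\rm HS}\le\|B'\|_{\rm HS}\le\|B\|_{\rm HS}+o(1)$. Proposition 4.4 gives
$$\|\Sigma'^{1/2}(A'-A)\Sigma'^{1/2}\|_{\rm HS}^2\le t^2\,\|A'\|_{\rm op}\operatorname{tr}\big(P(A'-A)\big)\le C(nt)^2K_1L^{-1/4}\le Cn^{-5\gamma}.$$
This proves the stated limit.

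Finally, $B$ is the element of least norm in a convex set containing $B'$. So $\|B-B'\|_{\rm HS}^2\le\|B'\|_{\rm HS}^2-\|B\|_{\rm HS}^2\to0$. Since $\|B'\|_{\rm op}\le Cnt$, we get $\|B\|_{\rm op}\to0$. ∎

By the lemma and (4.1),
$$u(\mathbf I_n,\rho)\to u,\qquad u(A',\rho)\to u.\tag{4.7}$$

### 4.4 The upper bound

Fix $\kappa$ with $1/4<\kappa<r/(2r+1)$, and put $\bar\rho=n^{-\kappa}$. Then $\rho=o(\bar\rho)$.

**Lemma 4.6.** Under $\mathbb P_0$, $T/2$ converges in law to $N(0,u^2)$. For every $x$, uniformly in $\theta\in\Theta$ with $\rho\le\|\theta\|\le\bar\rho$,
$$\mathbb P_\theta(T/2\le x)\le\Phi\big((x-u^2)/u\big)+o(1).$$

*Proof.* Take a sequence of such $\theta$, or $\theta=0$. Put $\bar S=\mathbb E_\theta S_1$, $\mu=MA^{-1/2}\bar S$ and $A_\theta=M\operatorname{Cov}_\theta S_1$. With $H_{ij}=\langle S_i-\bar S,\Sigma(S_j-\bar S)\rangle$, we have
$$T=\sum_{i\ne j}H_{ij}+2(M-1)\sum_i\langle\Sigma\bar S,S_i-\bar S\rangle+(1-1/M)\langle\mu,B\mu\rangle.\tag{4.8}$$

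*Mean.* Let $\vartheta=P_K\theta$, so that $\|\theta-\vartheta\|\le R/n$. The coordinates of $\sqrt MA^{-1/2}S_1$ are orthonormal under $\mathbb P_0$. Bessel's inequality and (2.2) give
$$\|\mu-A^{1/2}\vartheta\|\le\sqrt M\,\|\mathcal E_V(\theta)-1-N_V(\vartheta)\|_2\le C\big(\sqrt{nL^d}\,\bar\rho^2+n^{-1/2}\big)\to0 .$$
If $\theta\ne0$, then $\tilde\Sigma=(1-\epsilon)\vartheta\vartheta^\top+\epsilon\Sigma_0$ belongs to $\mathcal S(\rho)$. Minimality of $B$ implies $\operatorname{tr}(BA^{1/2}\tilde\Sigma A^{1/2})\ge\|B\|_{\rm HS}^2$. By (4.6), the contribution of $\epsilon\Sigma_0$ is $O(n^{-\gamma})$. Hence
$$\langle\mu,B\mu\rangle\ge2u^2-o(1).\tag{4.9}$$

*Covariance.* By (2.1), $L^d\sup|\theta|\to0$. So $\mathcal E_V(\theta)=1+o(1)$ uniformly on the event $\{\eta(V\times D)\le CL^d\}$. The complement has probability at most $e^{-L^d}$. All moments used here grow at most polynomially in $n$, and $\|\mathcal E_V(\theta)\|_2\le2$. By Hölder's inequality, events of this size are therefore negligible. Since $\|\mu\|^2/M\to0$, we obtain
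$$(1-o(1))A\preceq A_\theta\preceq(1+o(1))A .$$
The middle term of (4.8) thus has variance at most $5\|B\|_{\rm op}\langle\mu,B\mu\rangle=o(\langle\mu,B\mu\rangle)$.

*Degenerate part.* The first term of (4.8) has variance $2(1-1/M)\operatorname{tr}(A_\theta\Sigma)^2\to4u^2$. We check the conditions of Theorem A.1. First,
$$M^4\,\mathbb E_\theta[H_{12}H_{23}H_{34}H_{41}]=\operatorname{tr}(A_\theta\Sigma)^4\le C\|B\|_{\rm op}^2\to0 .$$

Next, apply (2.1) to a centred Gaussian vector with covariance $\Sigma$ and take expectations. This shows that the kernel $\sum_{k,l}\Sigma_{kl}e_k(x)e_l(x')$ is bounded by $C\rho^{2-1/r}$. The entries of $S_1$ are the integrals of the $e_k$ against a signed measure of total variation at most $C(L^d+\mathbb E[\eta(V\times D)\mid Y_U])$, where we take $U_1=U$. Outside a negligible event, therefore,
$$H_{11}\le\tau:=CL^{2d}\rho^{2-1/r}\to0 .$$
We have $H_{12}^2\le H_{11}H_{22}$ and $\mathbb E_\theta[H_{12}^2\mid S_1]\le CH_{11}/M$. Consequently,
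$$M^2\,\mathbb E_\theta H_{12}^4\le C\tau^2+o(1),\qquad M^3\,\mathbb E_\theta[H_{12}^2H_{13}^2]\le C\tau+o(1).$$
So the first term of (4.8) converges to $N(0,4u^2)$. Together with (4.9), this proves the lemma. ∎

It remains to treat alternatives with $\|\theta\|>\bar\rho$. Put $\delta=n^{-\gamma}\bar\rho$. By Lemma 4.1, their laws $\mathbb P_\theta^{Y_J}$ have Hellinger distance at least $\delta$ from $\mathbb P_0^{Y_J}$. By (2.3) and the entropy bound for Sobolev ellipsoids, these laws are covered by $\exp(C\delta^{-1/r})$ Hellinger balls of radius $\delta/4$ centred among them.

The sample contains $cn$ independent copies of $Y_J$. Apply Theorem A.2 to each ball, and reject if one of the resulting tests rejects. Both errors are at most $\exp(C\delta^{-1/r}-cn\delta^2)$, which tends to zero because $\kappa<r/(2r+1)$.

Combine this test with the one rejecting for $T>2uz_{\alpha'}$, and let $\alpha'\uparrow\alpha$. We obtain
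$$\limsup\beta_n(\rho)\le\Phi(z_\alpha-u).\tag{4.10}$$

### 4.5 The lower bound

Let $\theta\sim N(0,\Sigma')$. By Lemma 4.5,
$$\operatorname{Var}\|\theta\|^2\le4t\rho^2=o(\epsilon^2\rho^4),\qquad\operatorname{Var}\|\theta\|_{(r)}^2\le2tK_1^{2r}R^2=o(\epsilon^2),$$
where we used $t/\rho_*^2=n^{6\gamma}/k_n$. By Chebyshev's inequality and (2.1), the event $\{\theta\in\Theta,\ \rho\le\|\theta\|\le2\rho\}$ has probability tending to one. Take as prior the law of $\theta$ conditioned on this event. Let $\bar\ell$ be the likelihood ratio of the resulting mixture for $Y_W$.

Let $\ell_\theta=\mathbb E[\mathcal E_Q(\theta)\mid Z]$. For $\theta,\theta'$ in the support of the prior, (2.2) gives
$$\mathbb E[\ell_\theta\ell_{\theta'}]=1+\langle\theta,\mathbf I(Z)\theta'\rangle+O(L^{3d/2}\rho^3).$$
Since $r>1/2$, we have $M'L^{3d/2}\rho^3\to0$. Recall that $Y_W$ is a randomized function of $M'$ copies of $Z$. For independent $\theta,\theta'\sim N(0,\Sigma')$, it follows that
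$$\mathbb E\bar\ell^2\le(1+o(1))\,\mathbb E\,e^{\langle\theta,A'\theta'\rangle}=(1+o(1))\prod_i(1-b_i^2)^{-1/2}\to e^{u^2}.\tag{4.11}$$
Here the $b_i$ are the eigenvalues of $\Sigma'^{1/2}A'\Sigma'^{1/2}$. They satisfy $\max b_i\le Cnt\to0$ and $\sum b_i^2\to2u^2$.

The second moment now identifies the limit law of $\bar\ell$. Let $G\sim N(0,u^2)$, $\ell=e^{G-u^2/2}$ and $g_k(x)=\min(e^{x-u^2/2},k)$. Since $g_k$ is bounded, continuous and increasing, Lemma 4.6 gives
$$\liminf\mathbb E[\bar\ell\,g_k(T/2)]\ge\mathbb E\,g_k(G+u^2)=\mathbb E[\ell\,g_k(G)].$$
With (4.11) and $\mathbb E\ell^2=e^{u^2}$, this yields
$$\limsup\mathbb E\big(\bar\ell-g_k(T/2)\big)^2\le\mathbb E\big(\ell-g_k(G)\big)^2 .$$
Letting $k\to\infty$ shows that $\bar\ell$ converges in law to $\ell$.

Put $b=e^{uz_\alpha-u^2/2}$. Every level $\alpha$ test $\varphi$ satisfies
$$\mathbb E[\bar\ell(1-\varphi)]\ge\mathbb E\min(\bar\ell,b)-b\alpha\to\mathbb E\min(\ell,b)-b\alpha=\Phi(z_\alpha-u).$$
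With (4.10), this proves $\beta_n(\rho)\to\Phi(z_\alpha-u)$.

### 4.6 Conclusion

Take any sequence $\rho_n$, and pass to a subsequence along which $u(A,\rho_n)$ converges in $[0,\infty]$. If the limit is positive and finite, the difference in (3.3) tends to zero by Section 4.5 and (4.7).

Otherwise, fix $u\in(0,\infty)$. By continuity and (4.5), there are radii $\rho_n'$ with $u(A,\rho'_n)=u$. Both $\beta_n$ and $u(\mathbf I_n,\cdot)$ are monotone, and $0\le\beta_n\le1-\alpha$. Compare $\rho_n$ with $\rho_n'$, and let $u\to0$ or $u\to\infty$. This proves Theorem 3.3. ∎

*Proof of Corollary 3.4.* (a) If $a=0$, the proof of (4.1) gives $A\succeq cn\,\mathrm{Id}$. So (4.5) holds without the factor $n^{-\gamma}$.

(b) Here $Z$ is a noisy discrete convolution of the $L^d$ cell masses of $\Lambda$ in $Q$. By (A.2), this convolution has a left inverse of norm at most $n^C$. Lemma 4.2, applied to the indicator kernel of a cell, gives $\mathbf I(Z)=L^d\mathbf I(\xi)+O(1/n)$. The first claim now follows from (4.1) and (4.7).

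Let $p$ be the gamma density with shape $b$, where we may assume $b<1/2$. Then
$$\langle\theta,\mathbf I(\xi)\theta\rangle=\int\Big(\theta*p-p\int\theta\Big)^2\Big/p .$$
On $(0,x_1)$ we have $\theta*p=0$, so this expression dominates $c(\int\theta)^2$. On $[x_1,\infty)$ we have $c\le1/p(x)\le Ce^{3x/2}$. Plancherel's identity, applied to $\theta*p$ and to $e^{3x/4}(\theta*p)$, shows that the expression is of order $\|\theta\|_{H^{-b}(\mathbb R)}^2$. For $b<1/2$, this is equivalent to $\sum k^{-2b}\theta_k^2$. The argument for (4.5) then gives $u\asymp n\rho^{2+(4b+1)/2r}$. ∎

## A Appendix

### A.1 Proof of Lemma 4.1

Let $\bar\theta$ be $P_{n^6}\theta$ normalized to unit norm. Then $\langle\bar\theta,\theta\rangle\ge\|\theta\|/2$, and the Lipschitz constant of $\bar\theta$ is at most $Cn^9$.

Choose a smooth function $\omega\ge0$, homogeneous of degree zero, whose support on the unit sphere is a compact subset of $\mathcal C\cap\{\chi>0\}$, and such that $c_\omega=\int\omega(F(s))\,ds>0$. Put
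$$\phi(z)=\bar\theta(\chi(z))\,\omega(z)/z_0\quad\text{on }\mathcal C,$$
and $\phi=0$ elsewhere. On its support, $\|z\|\asymp|z_0|\asymp1$. So the supremum and the Lipschitz constant of $\phi$ are at most $Cn^9$.

Let $h=n^{-13}$, and let $X'$ be the part of $X_J$ due to jumps with $|x|>h$. It is compound Poisson, with law $\nu_\theta$ and Lévy measure $\Pi_\theta$. By Assumption 3.1(2),
$$\int y_0\phi(y)\,(\Pi_\theta-\Pi_0)(dy)=c_\omega\langle\bar\theta,\theta\rangle .$$
By Assumption 3.1(3), the function $\frac52(1+x^2)v_0(x)\mathbf 1_{\{|x|>h\}}$ has a majorant $\bar v$ that decreases in $|x|$ and satisfies
$$\Upsilon:=1+|\{s:F(s)\ne0\}|\int\bar v\le C+C_fa\log n .$$
Here $C_f$ depends only on $f$ and $J$.

The convolution inverse $\nu_0^{-1}=e^{|\Pi_0|}\sum_k(-\Pi_0)^{*k}/k!$ is dominated in absolute value by $e^{2\Upsilon}\nu_0$. Define
$$g(z)=\int\phi(z+y)\,\nu_0^{-1}(dy),\qquad G(z)=z_0g(z)-\int y_0\,g(z+y)\,\Pi_\theta(dy).$$
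Then $\mathbb E_0g(X'+y)=\phi(y)$. The Mecke formula gives
$$\mathbb E_\theta G(X')=0,\qquad\mathbb E_0G(X')=-c_\omega\langle\bar\theta,\theta\rangle.\tag{A.1}$$

To bound second moments, fix positions $s_1,\dots,s_k$ and consider
$$\int\phi^2\Big(\sum_ix_iF(s_i)\Big)\prod_i\bar v(x_i)\,dx .$$
Use $\phi^2\le C\,\bar\theta(\chi)^2\mathbf 1_{\mathcal C}$, substitute $x\mapsto tx$, and average over $t\in[1,2]$. We have $t\bar v(tx)\le2\bar v(x)$, and $\int_1^2\bar\theta(ty)^2dt\le2/x_1$ for every $y$. So the integral is at most $C(2\int\bar v)^k$.

By the Cauchy–Schwarz inequality,
$$g(z)^2\le e^{4\Upsilon}\int\phi(z+y)^2\,\nu_0(dy),\qquad G(z)^2\le2z_0^2g(z)^2+C\int g(z+y)^2|y_0|\,\Pi_\theta(dy).$$
Expand the compound Poisson laws into their series. For a sum of $k$ jumps we have $z_0^2\le Ck\prod_i(1+x_i^2)$, and the product is absorbed by $\bar v$. Summation gives $\|G(X')\|_2\le Ce^{C_0\Upsilon}$ under both $\mathbb P_0$ and $\mathbb P_\theta$, with an absolute constant $C_0\ge2$.

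The vector $Y_J-X'$ is independent of $X'$ and has $L^2$-norm at most $Cn^{-13}$. Also,
$$|G(z+y)-G(z)|\le Cn^9e^{2\Upsilon}(1+|z_0|)\|y\|.$$
Hence $\|G(Y_J)-G(X')\|_2\le Cn^{-4}e^{2\Upsilon}$. Combine (A.1) with the inequality $|\mathbb E_PG-\mathbb E_{P'}G|\le H(P,P')(2\mathbb E_PG^2+2\mathbb E_{P'}G^2)^{1/2}$. We get
$$\|\theta\|\le Ce^{C_0\Upsilon}\big(H(\mathbb P_\theta^{Y_J},\mathbb P_0^{Y_J})+n^{-4}\big).$$
Choose $a_0$ with $C_0C_fa_0\le\gamma/4$. If $a=0$, then $\Upsilon$ is bounded. ∎

### A.2 Proof of Lemma 4.2

Consider the finitely supported vectors $\mathbf f(s)=(f(j-s))_{j\in\mathbb Z^d}$, $s\in[0,1)^d$. From their essential range choose a basis $\mathbf f_1,\dots,\mathbf f_l$ of its span. There are disjoint sets $A_1,\dots,A_l$ of positive measure such that any $s_i\in A_i$ give a basis $(\mathbf f(s_i))_i$ of this span, with uniformly bounded inverse.

For small $\delta$, the process $\eta$ contains independent Poisson processes with intensity $c\,ds\,dx/x$ on $A_i\times(\delta,x_0)$, for some fixed $x_0<x_1$. With probability $1-O(\delta^c)$, each of them has a point. Select one point of each at random. Given everything else, their sizes have a product density whose variation is $O(1/\delta)$.

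So shifting the contribution of one cell by $y\mathbf f_1$ changes its law by at most $C(\delta^c+|y|/\delta)$ in total variation. Taking $\delta=|y|^{1/2}$ gives the bound $C|y|^{c}$, with a new $c\le1$.

Next, if $z$ has at most $n$ nonzero coordinates, then
$$\|\mathbf f_1*z\|\ge n^{-C}\|z\|.\tag{A.2}$$
Indeed, $|\hat z|^2\le n\|z\|^2$, and the set where a fixed nonzero trigonometric polynomial has modulus below $t$ has measure $O(t^c)$. Take $t$ to be a suitable negative power of $n$ and use Parseval's identity.

By duality, every $y\in\mathbb R^{W'}$ is the restriction of a combination of at most $Cn$ translates of $\mathbf f_1$, with coefficients at most $n^C\|y\|$. The cells are independent, so a shift by $y$ changes the law of $X_{W'}$ by at most $n^C\|y\|^c$. Averaging over $y=\zeta$ proves the first claim.

For the second claim, let $e\in\mathbb R^K$ be a unit vector and $t\le n^{-C}$. Let $\ell$ be the likelihood ratio at $\theta=te$ of either observation $O$. Use (2.2), $\|\ell-1\|_4\le n^Ct$ and $|\sqrt\ell-1-(\ell-1)/2|\le(\ell-1)^2$. This gives
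$$\big|2t^{-1}H(\mathbb P_{te}^O,\mathbb P_0^O)-\langle e,\mathbf I(O)e\rangle^{1/2}\big|\le n^Ct .$$
Take $t$ to be a sufficiently high negative power of $n$, and apply the first claim. ∎

### A.3 Proof of Lemma 4.3 in case (B)

Say that a point $(s,x)$ touches the site $j$ if $f(j-s)\ne0$. Jump sizes have a density, so almost surely $X(j)\ne0$ exactly when some point touches $j$. Connect touched sites at distance at most $2m$.

The diameters of the resulting components have exponential tails. For $d=1$, this holds because untouched stretches of length $2m$ occur independently at well separated places. For small $\int v_0$, it follows by counting self-avoiding paths, since a path of length $k$ contains $ck$ independent sites.

Call a component $\Gamma$ interior if its $2m$-neighbourhood lies in $Q^\circ$. As $Z=Y_U$ on $Q^\circ$, both observations show the same interior components, with the same values.

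On the event that $\Gamma$ is such a component, the points touching $\Gamma$ touch no other site. The points that touch only sites of $\Gamma$ form a Poisson process independent of all other points. So, given $Z$ or given $Y_U$, their conditional law is the one given their own sum on $\Gamma$. Their contributions to $\pi$ and $\tilde\pi$ therefore cancel. The same is true of points touching no site.

Let $\mathcal N$ be the number of remaining points in $Q\times D$. Then $\|\pi-\tilde\pi\|_{\rm TV}\le\mathbb E[\mathcal N\mid Z]+\mathbb E[\mathcal N\mid Y_U]$. Except with probability $CL^de^{-c\sqrt L}$, all these points lie within distance $2\sqrt L$ of the boundary of $Q$. Hence $\mathbb E\mathcal N^2\le CL^{2d-1}$. ∎

### A.4 External results

**Theorem A.1** (de Jong [5, Proposition 3.2]). Let $H_{ij}$ be a symmetric degenerate kernel, which may depend on $M$, evaluated at $M$ i.i.d. variables. Suppose that $2M^2\mathbb EH_{12}^2\to\varsigma^2>0$ and
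$$M^2\mathbb EH_{12}^4+M^3\mathbb E[H_{12}^2H_{13}^2]+M^4\mathbb E[H_{12}H_{23}H_{34}H_{41}]\to0 .$$
Then $\sum_{i\ne j}H_{ij}$ converges in law to $N(0,\varsigma^2)$.

**Theorem A.2** (Le Cam and Birgé, see [3]). There is an absolute constant $c>0$ with the following property. For any laws $P,P'$ there is a test, based on $M$ i.i.d. observations, whose error probability is at most $\exp(-cMH^2(P,P'))$ under $P$ and under every $P''$ with $H(P'',P')\le H(P,P')/4$.
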